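# A critical ratio of sample sizes for aggregating independent normal subrisks under parameter uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent, normally distributed subrisks whose unknown means and variances are estimated from histories of lengths $n(1),\dots,n(m)$. Each subrisk has a Student predictive distribution that attains the required probability of solvency exactly. We ask whether some copula, which may depend on all the data, joins these distributions so that their sum is exact as well. For a confidence level $1/2<\alpha<1$ the answer is governed by the ratio $\varrho=(\max n(j)-1)/(\min n(j)-1)$ and an explicit critical value $\varrho^*(\alpha)$. If $\varrho\ge\varrho^*(\alpha)$, no such copula exists, however long the histories are. If $\varrho$ is bounded by a constant below $\varrho^*(\alpha)$, one exists for all sufficiently long histories. At the level 99.5% the critical ratio is about $1.042$.

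## 1 Introduction

An undertaking that models its subrisks $\mathbf X_1,\dots,\mathbf X_m$ separately has to join the models in order to obtain the capital for $\mathbf X_{sum}=\sum\mathbf X_j$. The parameters are estimated from historical data, so the capital is itself random. A model is called *appropriate for the confidence level $\alpha$* if the capital covers the loss with probability exactly $\alpha$, whatever the true parameters are (see [2, 3, 4]).

For one normal subrisk, the inversion method [2] and the Bayesian approach [4] lead to the same appropriate model, a Student distribution. Fröhlich and Weng [3] observed numerically that the independent sum of such models is not appropriate. They corrected the sum by a stochastic factor, which is exact only if the true variance ratios are known. They left open whether appropriate modelled subrisks can have an appropriate sum.

In this contribution we leave the standalone models unchanged and vary the remaining ingredient of an integrated model:

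*Can the parameter uncertainty of the overall risk be absorbed by the choice of the copula?*

The copula may depend on the data in any measurable way. For independent normal subrisks and $1/2<\alpha<1$ we obtain two main results, in terms of the ratio $\varrho$ of the largest to the smallest number of degrees of freedom.

- If $\varrho\ge\varrho^*(\alpha)$, no copula is appropriate for the level $\alpha$. This holds for all sample sizes (Section 3).
- If $\varrho\le\varrho_0<\varrho^*(\alpha)$ and the histories are sufficiently long, a copula appropriate for the level $\alpha$ exists. Its capital never exceeds the sum of the standalone capitals and is, with high probability, close to the square-root formula (Section 4).

The critical ratio does not depend on the number of subrisks. It is determined by
$$\sup_y\big(\Phi(\sqrt{\varrho^*}\,y)-\Phi(y)\big)=1-\alpha .$$
At the Solvency II level, long histories may therefore differ in length by only about four percent.

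Without the constraint on the marginals, our question is a prediction version of the Behrens–Fisher problem. The closest earlier work is that of Linnik [5, 6, 7], who restricted the shape of exact tests by analytic continuation in the variance ratio. Section 3 uses his idea. Section 4 uses Wijsman's idea [14] of generating exact tests with a differential operator, and the extremal couplings of Makarov [8] and Rüschendorf [9]. The main task there is to keep the capital within the range that copulas can produce. This range shrinks to a point when one subrisk dominates. To our knowledge, neither the copula question nor the critical ratio has been considered before.

## 2 Preliminaries

**Notation 2.1.** Random variables are printed in bold. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\varepsilon=1-\alpha$.

Let $m\ge2$ and let $\mathbf X_j\sim N(\mu_j,\sigma_j^2)$ be independent, with unknown $\mu_j\in\mathbb R$ and $\sigma_j>0$. The data $\mathbf D$ consist of an i.i.d. sample of size $n(j)\ge2$ from each subrisk. The samples are independent of each other and of the future losses. Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample mean and the unbiased sample variance. Set
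$$\nu_j=n(j)-1,\qquad N=\min\nu_j,\qquad \varrho=\max\nu_j/N,\qquad c_j=\sqrt{\nu_j/N},$$
$$s_j=\hat\sigma_j\sqrt{1+1/n(j)},\qquad r_j=c_js_j,\qquad R=\sum r_j,\qquad |s|^2=\sum s_j^2 .$$
With $\tau_j=\sigma_j^2(1+1/n(j))$, the variables
$$\mathbf x:=\mathbf X_{sum}-\sum\hat{\boldsymbol\mu}_j\sim N\Big(0,\sum\tau_j\Big),\qquad N\mathbf r_j^2=\nu_j\mathbf s_j^2\sim\tau_j\chi^2(\nu_j)\tag{1}$$
are independent. The modelled subrisks of [3] are
$$\mathbf Y_j=\hat\mu_j+s_j\mathbf T_j,\qquad \mathbf T_j\sim t(\nu_j).$$
The standalone capitals are $\mathrm{RC}_j=\hat\mu_j+t_js_j$, where $t_j$ is the $\alpha$-quantile of $t(\nu_j)$.

**Definition 2.2.** An *aggregation* is a Markov kernel that assigns to each data set $D$ a joint law of $(\mathbf T_1,\dots,\mathbf T_m)$ with marginals $t(\nu_j)$. Its risk capital $\mathrm{RC}_{sum}(\alpha;D)$ is the lower $\alpha$-quantile of $\sum\mathbf Y_j$. It is *appropriate for the level $\alpha$* if
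$$P\big(\mathbf X_{sum}\le \mathrm{RC}_{sum}(\alpha;\mathbf D)\big)=\alpha\quad\text{for all }(\mu_j,\sigma_j)_{j\le m}.$$

**Example 2.3.** We collect what is known.

1. The independence copula gives the Behrens–Fisher fiducial bound. By Theorem 1 and Proposition 1 of Taraldsen [12] and symmetry, its probability of solvency is at least $\alpha$ for $\alpha>1/2$.

2. The square-root formula uses the capital $\sum\hat\mu_j+q_*(s)$, where
$$q_*(s)=\Big(\sum t_j^2s_j^2\Big)^{1/2}.$$
This is Banerjee's conservative bound [1].

3. If all $n(j)$ equal $n$, the pairing device of Bartlett and Scheffé [10] gives an aggregation. Let $\hat\Sigma$ be the sample covariance matrix of the paired observations, and put
$$\mathbf Y=\hat\mu+\sqrt{(1+1/n)(n-1)/\mathbf V}\;\hat\Sigma^{1/2}\mathbf Z$$
with independent $\mathbf V\sim\chi^2(n-1)$ and $\mathbf Z\sim N(0,I_m)$. The marginals are the required ones, and $\sum\mathbf Y_j$ is the Student model of the $n$ observed totals. This aggregation is therefore appropriate for every level. With unequal lengths one could first cut all histories down to the shortest, but that changes the standalone models.

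**Definition 2.4.** The function
$$d(\varrho)=\sup_y\big(\Phi(\sqrt\varrho\,y)-\Phi(y)\big)$$
is an increasing bijection from $[1,\infty)$ to $[0,1/2)$. For $1/2<\alpha<1$ the *critical ratio* is $\varrho^*(\alpha)=d^{-1}(1-\alpha)$.

For $\varrho>1$ the supremum is attained at $y=\sqrt{\log\varrho/(\varrho-1)}$. This gives the following rounded values.

| confidence level $\alpha$ | 90% | 95% | 99% | 99.5% |
|---|---|---|---|---|
| critical ratio $\varrho^*(\alpha)$ | 2.31 | 1.51 | 1.086 | 1.042 |

## 3 Long histories versus short histories

**Theorem 3.1.** *Let $1/2<\alpha<1$. In the setting of Notation 2.1, if $\varrho\ge\varrho^*(\alpha)$, then no aggregation is appropriate for the level $\alpha$.*

The proof combines two facts. Student variables with sufficiently different degrees of freedom cannot offset each other when $r_1=r_2$. An exact capital, however, cannot obey the resulting lower bound.

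**Lemma 3.2.** *If $\nu_1<\nu_2$, there is $b>0$ with*
$$P(\mathbf T_1/c_1>b)-P(\mathbf T_2/c_2>b)>d(\nu_2/\nu_1).$$

*Proof.* Let $\mathbf T\sim t(\nu)$, $p=\nu/2$ and $\mathbf L=\log(1+\mathbf T^2/\nu)$. Since $e^{-\mathbf L}$ is Beta$(p,1/2)$ distributed,
$$Ee^{-z\mathbf L}=\Big(\frac p{p+z}\Big)^{1/2}\frac{f(p+z)}{f(p)},\qquad f(p)=\frac{\sqrt p\,\Gamma(p)}{\Gamma(p+1/2)}.$$
The integral formula for the digamma function gives
$$-(\log f)'(p)=\int_0^\infty e^{-py}\Big(\frac1{1+e^{-y/2}}-\frac12\Big)dy .$$
The bracket is positive, so $f$ is completely monotone. By Bernstein's theorem, $f$ is the Laplace transform of a positive measure $\pi$ on $[0,\infty)$. It is not a point mass, because $\log f$ is not affine.

Hence $\mathbf L\sim\mathbf G+\mathbf G'$ with independent $\mathbf G\sim\chi^2(1)/\nu$ and $\mathbf G'\sim e^{-py}\pi(dy)/f(p)$. Let $P_1,P_2$ be the laws of the pair for $\nu=\nu_1,\nu_2$. Their likelihood ratio is a strictly increasing function of $\mathbf G+\mathbf G'$. Thus $P_1(S)-P_2(S)$ is maximized, uniquely up to null sets, by an event $S=\{\mathbf G+\mathbf G'>y_0\}$.

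The best event of the form $\{\mathbf G>y\}$ has $y>0$ and gives the value $2d(\nu_2/\nu_1)$. It differs from $S$ on a set of positive probability, since $\mathbf G'$ is not constant. Therefore $P_1(S)-P_2(S)>2d(\nu_2/\nu_1)$, which also forces $y_0>0$. Take $b=\sqrt{N(e^{y_0}-1)}$ and use the symmetry of the Student law. ∎

The next lemma is of the type of Linnik's results on "null-regular" tests and on tests of Bartlett–Scheffé type [5, 6, 7]. We prove the form that we need.

**Lemma 3.3.** *Let $m=2$ and $a>b>0$. Let $H(x,r_1,r_2)\in[0,1]$ be measurable and positively homogeneous of degree $0$, and let it vanish for $x<ar_1-br_2$. Then $EH(\mathbf x,\mathbf r_1,\mathbf r_2)$ cannot be a positive constant as a function of $(\tau_1,\tau_2)$.*

*Proof.* Suppose that it is. Averaging $H$ over the sign of $x$ gives a function $\bar H$ of $\xi_j=Nr_j^2/x^2$, $j=1,2$, with the same expectation. It vanishes where $a\sqrt{\xi_1}-b\sqrt{\xi_2}>\sqrt N$.

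Take $\tau_1=\lambda$ and $\tau_2=1-\lambda$, and put $p_j=\nu_j/2$ and $L=p_1+p_2+1/2$. By (1), the density of $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ is a constant multiple of
$$\lambda^{-p_1}(1-\lambda)^{-p_2}\,\xi_1^{p_1-1}\xi_2^{p_2-1}\Big(1+\frac{\xi_1}\lambda+\frac{\xi_2}{1-\lambda}\Big)^{-L}.$$
The substitution $\xi_1=u(1+v)$, $\xi_2=v(1+u)$ is a bijection of $(0,\infty)^2$, and
$$1+\frac{\xi_1}\lambda+\frac{\xi_2}{1-\lambda}=\frac{(\lambda+u)(1-\lambda+v)}{\lambda(1-\lambda)}.$$
So there is a nonzero positive measure $\pi$ on $(0,\infty)^2$, carried by $\{\bar H>0\}$, with
$$\int(\lambda+u)^{-L}(1-\lambda+v)^{-L}\,d\pi=\lambda^{p_1-L}(1-\lambda)^{p_2-L},\qquad0<\lambda<1.\tag{2}$$
Now
$$a\sqrt{\xi_1}-b\sqrt{\xi_2}\ge\sqrt{1+v}\,\big(a\sqrt u-b\sqrt{1+u}\big),$$
and for large $u$ this exceeds $\sqrt N$, whatever $v$ is. Hence the essential supremum $u_0$ of $u$ under $\pi$ satisfies $0<u_0<\infty$. By (2) at $\lambda=1/2$, the function $(1+v)^{-L}$ is $\pi$-integrable.

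Both sides of (2) therefore extend holomorphically to the upper half-plane, and continuously to real $\lambda=-y<-u_0$. There the integrand has constant argument. Taking absolute values gives
$$\int(y-u)^{-L}(1+y+v)^{-L}\,d\pi=y^{p_1-L}(1+y)^{p_2-L},\qquad y>u_0 .$$
Put $y=y_0-z$ with $y_0=u_0+1$, and expand in powers of $z$. All Taylor coefficients of the integrand are nonnegative. By Tonelli's theorem their integrals are the coefficients of the right-hand side, which is holomorphic for $|z|<y_0$.

For each $z\in(0,y_0)$, the series of the integrand thus converges $\pi$-almost everywhere. This requires $u\le y_0-z$ almost everywhere. Letting $z\uparrow y_0$ gives $u_0=0$, a contradiction. ∎

*Proof of Theorem 3.1.* Number the subrisks so that $\nu_2/\nu_1=\varrho$. Since $d(\varrho)\ge\varepsilon$, Lemma 3.2 and continuity give $a>b>0$ and $K>0$ with
$$P(\mathbf T_1/c_1>a)-P(\mathbf T_2/c_2<-b)-\sum_{k\ge3}P(\mathbf T_k<-K)>\varepsilon .$$
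Under any coupling, $\sum s_j\mathbf T_j$ then exceeds $ar_1-br_2-K\sum_{k\ge3}s_k$ with probability greater than $\varepsilon$. So every aggregation satisfies
$$\mathrm{RC}_{sum}-\sum\hat\mu_j\ \ge\ ar_1-br_2-K\sum_{k\ge3}s_k.\tag{3}$$

Suppose that one is appropriate. Put $\mathbf x'=\mathbf X_1+\mathbf X_2-\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_2$. Let $\mathcal H\subset L^\infty$ be the set of functions $H(x',r_1,r_2,\hat\mu_1,\hat\mu_2)\in[0,1]$ which vanish for $x'<ar_1-br_2$ and have expectation $\varepsilon$ for all $\mu_1,\mu_2,\sigma_1,\sigma_2$. The five arguments have a joint Lebesgue density, so $\mathcal H$ is convex and weak-\* compact.

To see that $\mathcal H$ is nonempty, take $(\mu_k,\sigma_k)=(0,1/l)$ for $k\ge3$. Let $H_l$ be the conditional probability of $\mathbf X_{sum}>\mathbf{RC}_{sum}$ given the five arguments. It does not depend on the first four parameters, since the standardized residuals are independent of these arguments and have a fixed law. Its expectation is $\varepsilon$. By (3), $H_l\to0$ pointwise on $\{x'<ar_1-br_2\}$ as $l\to\infty$. Every weak-\* limit point therefore lies in $\mathcal H$.

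Translations of $(\hat\mu_1,\hat\mu_2)$ map $\mathcal H$ into itself. By the Markov–Kakutani theorem, the translation-invariant elements form a nonempty compact convex set. Simultaneous scalings of all arguments preserve this set, so a second application gives an element invariant under both groups. By Fubini's theorem it agrees almost everywhere with a homogeneous function of $(x',r_1,r_2)$. This contradicts Lemma 3.3. ∎

**Corollary 3.4.** *An aggregation appropriate for all confidence levels exists if and only if $n(1)=\dots=n(m)$.*

*Proof.* Use Example 2.3(3), Theorem 3.1 and the fact that $\varrho^*(\alpha)\to1$ as $\alpha\to1$. ∎

**Conclusion 3.5.** Since $d(24/23)>0.005$, no copula is appropriate for the level 99.5% if the lengths are not all equal and the shortest history has at most 24 observations. This covers both unequal designs simulated in [3].

## 4 Results for histories of comparable length

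We now show that the constant $\varrho^*(\alpha)$ is sharp.

**Theorem 4.1.** *Fix $m\ge2$, $1/2<\alpha<1$, $1\le\varrho_0<\varrho^*(\alpha)$ and $0<\gamma<1$. There is $N_0$ such that, in the setting of Notation 2.1 with $N\ge N_0$ and $\varrho\le\varrho_0$, some aggregation is appropriate for the level $\alpha$. It can be chosen so that $\mathrm{RC}_{sum}\le\sum\mathrm{RC}_j$ and, for all parameter values,*
$$P\Big(\big|\mathbf{RC}_{sum}-\sum\hat{\boldsymbol\mu}_j-q_*(\mathbf s)\big|\le\gamma\,q_*(\mathbf s)\Big)\ge1-\gamma .$$

By passing to subsequences, it suffices to consider a sequence of designs with $N\to\infty$ and $c_j\to c_j^\infty$, and to prove the assertion for its late members. All statements below refer to large $N$. The constants $c,C>0$ do not depend on $N$, $x$ or $s$. Note that $t_j\to\Phi^{-1}(\alpha)>0$.

We first find a range of capitals that copulas can produce. Then we construct a distribution function $H(\cdot,s)$ on this range with $EH(\mathbf x,\mathbf s)=\varepsilon$.

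### 4.1 Attainable capitals

**Lemma 4.2.** *There are $\delta>0$, independent of $N$, and couplings of the $\mathbf T_j$, measurable in $s\in(0,\infty)^m$, such that with probability greater than $\alpha$*
$$\sum s_j\mathbf T_j\le\begin{cases}(2r_l-R)\,t_l/c_l-3\delta(R-r_l)&\text{if }r_l>R/2,\\-\delta R&\text{if }\max r_j\le R/2.\end{cases}$$

*Proof.* Choose $\varepsilon'\in(d(\varrho_0),\varepsilon)$. If two continuous, strictly increasing distribution functions have uniform distance less than $\varepsilon'$, their upper quantile functions satisfy
$$Q(p)<\tilde Q(p-\varepsilon'),\qquad\varepsilon'<p<1.\tag{4}$$

*First case.* The laws of $\mathbf T_j/c_j$ converge to normal laws whose distribution functions have pairwise distances at most $d(\varrho_0)$. For small $\delta$, (4) therefore applies to $\mathbf T_l/c_l+4\delta$ and $\mathbf T_k/c_k$.

Let $Q_j$ be the upper quantile function of $\mathbf T_j/c_j$ and let $\mathbf U$ be uniform. Following [8, 9], put
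$$\mathbf T_l/c_l=Q_l(\mathbf U),\qquad \mathbf T_k/c_k=-Q_k(\mathbf U-\varepsilon'\bmod1)\quad(k\ne l).$$
On $\{\mathbf U>\varepsilon'\}$ the sum is at most $(2r_l-R)Q_l(\mathbf U)-4\delta(R-r_l)$. As $Q_l(\varepsilon)=t_l/c_l$ and $R>r_l$, the asserted bound holds on $\{\mathbf U>\varepsilon''\}$ for some $\varepsilon''<\varepsilon$.

*Second case.* Consider a point of the compact set
$$\Big\{s\ge0:\ |s|=1,\ \max c_j^\infty s_j\le\tfrac12\sum c_j^\infty s_j\Big\}.$$
Let $s_l$ be its largest coordinate and put $s'=\min(s_l,\sum_{k\ne l}s_k)$. Then $s'\le s_l\le\sqrt{\varrho_0}\,s'$.

There are unit vectors $v_k$ in the plane with $|\sum_{k\ne l}s_kv_k|=s'$. Indeed, parallel vectors give a length of at least $s'$, alternating signs in decreasing order give at most $s'$, and the set of configurations is connected. For a planar standard normal vector $\mathbf Z$ put $\mathbf Z_k=\langle v_k,\mathbf Z\rangle$, as is usual for joint mixability (cf. [13]). Then $\sum_{k\ne l}s_k\mathbf Z_k\sim N(0,s'^2)$.

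By (4) and the shift used in the first case, we can couple a standard normal $\mathbf Z_l$ to this sum so that
$$P\Big(\sum_js_j\mathbf Z_j<0\Big)\ge1-\varepsilon'>\alpha .$$
Use the same copula with Student marginals. By Fatou's lemma, $P(\sum s_j\mathbf T_j<-\delta R)>\alpha$ in a neighbourhood of the given point, for small $\delta$ and large $N$. Finitely many such neighbourhoods cover the compact set. For large $N$ they also cover $\{s\ge0:|s|=1,\ \max r_j\le R/2\}$. Extend by homogeneity. Only finitely many copulas are used, so the choice can be made measurably. ∎

Put $A_j=t_j/c_j+\delta$ and fix $\delta'>0$ with $A_j\delta'\le\delta$ for all $j$. Mollifying $(2u-1-\delta'(1-u))_+$ with a narrow symmetric kernel gives a smooth convex function $\eta$ with $\eta=0$ on $[0,1/2]$, $\eta(1)=1$ and
$$2u-1-\delta'(1-u)\le\eta(u)\le2u-1\qquad(1/2\le u\le1).$$
Define
$$h_0(s)=R\Big(-\delta+\sum_jA_j\,\eta(r_j/R)\Big),\qquad h_1(s)=\sum_jt_js_j,$$
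$$w=h_1-h_0,\qquad h_\theta=h_0+\theta w .$$
If $\max r_j\le R/2$, then $h_0=-\delta R$. If $r_l>R/2$, then
$$(2r_l-R)t_l/c_l-3\delta(R-r_l)\ \le\ h_0\ \le\ t_ls_l-(R-r_l)t_l/c_l.\tag{5}$$

The functions $h_0$, $q_*$ and $h_1$ are uniformly Lipschitz on the orthant and agree on the coordinate axes. Let $\operatorname{dist}(s)$ be the distance from $s$ to these axes. From the bounds on $h_0$ and from $h_1^2-q_*^2=2\sum_{j<k}t_jt_ks_js_k$ we get
$$q_*-h_0\ge c\operatorname{dist}(s),\qquad h_1-q_*\ge c\operatorname{dist}(s),\qquad w\le C\operatorname{dist}(s).\tag{6}$$

**Corollary 4.3.** *Every $q\in(h_0(s),h_1(s))$ is the $\alpha$-quantile of $\sum s_j\mathbf T_j$ under a coupling that is measurable in $(q,s)$.*

*Proof.* Let $F_0$ and $F_1$ be the distribution functions of the sum under the coupling of Lemma 4.2 and under the comonotone coupling. By Lemma 4.2 and (5), $F_0(q)>\alpha>F_1(q)$. Mix the two couplings, giving the second the weight
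$$\frac{F_0(q)-\alpha}{F_0(q)-F_1(q)}\in(0,1).$$
The resulting distribution function is strictly increasing and equals $\alpha$ at $q$. ∎

### 4.2 An operator with expectation zero

Put $B_k=1+\nu_k^{-1}s_k\,\partial/\partial s_k$. A set used as an index denotes a product, as in $B_I=\prod_{k\in I}B_k$. Define
$$\mathcal A=\sum_js_j^2\,\partial_x\prod_{k\ne j}B_k-x\prod_kB_k,\qquad\mathcal A_\infty=|s|^2\partial_x-x .$$

**Lemma 4.4.** *Let $N\ge3$ and $\psi\in C^{m+1}(\mathbb R\times(0,\infty)^m)$. Suppose that $|\partial_x^aB_I\psi|\le C(\min s_j)^{-1-a}$ for all $I$ and $a=0,1$. Then $E\,\mathcal A\psi(\mathbf x,\mathbf s)=0$ for all parameter values.*

*Proof.* Integration by parts in the densities (1) gives $E[\mathbf s_j^2f]=\tau_jE[B_jf]$ and Stein's identity $E[\mathbf xf]=(\sum\tau_j)E[\partial_xf]$ (see [11]). The growth bound makes all terms integrable. Both parts of $\mathcal A\psi$ thus have expectation $(\sum\tau_j)E[\partial_x\prod_kB_k\psi]$. ∎

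We look for $H$ of the form $\varepsilon+\mathcal A\psi$. Outside $[h_0,h_1]$, the function $\mathcal A\psi$ must then be exactly constant. To achieve this, take independent $\boldsymbol\omega_j$ with densities
$$p_j(\omega)\propto(1-\omega^2/\nu_j)^{(\nu_j-1)/2},\qquad|\omega|<\sqrt{\nu_j},$$
and set, for $x>0$,
$$M(x,s)=E\,\frac1{x+i\sum s_j\boldsymbol\omega_j}.$$
This function is real by symmetry and homogeneous of degree $-1$. Define the open cone
$$\Omega=\{x>0\}\cup\bigcup_l\Big\{c_l^\infty s_l>\sum_{k\ne l}c_k^\infty|s_k|\Big\}\subset\mathbb R\times\mathbb R^m .$$

**Lemma 4.5.** *The function $M$ extends real-analytically to all real $x$ on each cone $\{c_ls_l>\sum_{k\ne l}c_k|s_k|\}$, and it has the following properties.*

1. *$\mathcal AM=-1$.*
2. *On compact subsets of $\Omega$, $M$ converges with all derivatives to*
$$M_\infty=\frac{1-\Phi(x/|s|)}{|s|\,\varphi(x/|s|)},$$
*read as $1/x$ at $s=0$. Moreover $\mathcal A_\infty M_\infty=-1$.*
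3. *At the unit vector $e_l$, with $f_l$ the density of $t(\nu_l)$,*
$$M(x,e_l)=\frac{P(\mathbf T_l>x)}{(1+x^2/\nu_l)f_l(x)},\qquad x\in\mathbb R .$$

*Proof.* The function $\Lambda_j(z)=E\cos(z\boldsymbol\omega_j)$ satisfies Bessel's equation in the form $z\Lambda_j''+(\nu_j+1)\Lambda_j'+\nu_jz\Lambda_j=0$. Hence $\tilde\Lambda_j=\Lambda_j+z\Lambda_j'/\nu_j$ has derivative $-z\Lambda_j$, and
$$\mathcal A\Big[e^{-xy}\prod\Lambda_j(s_jy)\Big]=\partial_y\Big[e^{-xy}\prod\tilde\Lambda_j(s_jy)\Big].$$
Since $M=\int_0^\infty e^{-xy}\prod\Lambda_j(s_jy)\,dy$, integration over $y$ proves part 1 for $x>0$.

On the $l$-th cone we have $|\sum_{k\ne l}s_k\boldsymbol\omega_k|<s_l\sqrt{\nu_l}$. For $x>0$, the pole of the integrand as a function of $\omega_l$ lies in the upper half-plane. We may therefore integrate $\omega_l$ along the polygon
$$-\sqrt{\nu_l}\ \to\ -\sqrt{\nu_l}-iy_0\ \to\ \sqrt{\nu_l}-iy_0\ \to\ \sqrt{\nu_l}$$
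for any $y_0>0$. On the horizontal part the denominator has real part $x+y_0s_l$. On the vertical parts its imaginary part has modulus at least $\sqrt N(c_ls_l-\sum_{k\ne l}c_k|s_k|)$. This continues $M$ to $x>-y_0s_l$, and part 1 persists by analyticity.

For fixed $y_0$, the identity
$$|1-(a-ib)^2|^2=(1+b^2)^2-a^2(2-2b^2-a^2)$$
gives $|p_l(\omega)|\le Ce^{-(\operatorname{Re}\omega)^2/16}$ on the polygon. Also $p_j\to\varphi$ pointwise, and the moments of the $\boldsymbol\omega_j$ stay bounded. Hence every derivative of $M$ is bounded uniformly in $N$ on compact subsets of $\Omega$.

The vertical contributions tend to zero, and by dominated convergence $M$ tends to an analytic function. For $x>0$ the limit is $\int_0^\infty e^{-xy-|s|^2y^2/2}dy=M_\infty$. The Arzelà–Ascoli theorem gives the convergence in part 2. The equation for $M_\infty$ follows by differentiation.

At $s=e_l$, part 1 and homogeneity give
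$$(1+x^2/\nu_l)\,\partial_xM-(1-1/\nu_l)\,xM=-1 .$$
This says that $\partial_x[(1+x^2/\nu_l)f_lM]=-f_l$. As $M\to0$ for $x\to\infty$, part 3 follows. ∎

Let $h_\theta^\infty=\lim h_\theta$. The cone
$$\big\{(x,s)\ne0:\ s\ge0,\ x\ge\min(-h_0^\infty(s),h_1^\infty(s))\big\}$$
lies in $\Omega$, because $h_0^\infty(s)<0$ when $s\neq0$ and no $c_l^\infty s_l$ exceeds the sum of the others. Fix a smooth cutoff $\zeta$, homogeneous of degree $0$, supported in $\Omega$ and equal to $1$ near this cone. For $s\neq0$ put
$$\tilde M=\zeta M+(1-\zeta)M_\infty,\qquad\psi_0(x,s)=-\varepsilon\tilde M(-x,s),\qquad\psi_1(x,s)=-\alpha\tilde M(x,s).$$
The reflection $x\mapsto-x$ changes the sign of $\mathcal A$. So there is a fixed $\theta_0\in(0,1/3)$ with
$$\mathcal A\psi_0=-\varepsilon\ \text{ for }x\le h_{\theta_0},\qquad\mathcal A\psi_1=\alpha\ \text{ for }x\ge h_{1-\theta_0}.\tag{7}$$

### 4.3 Joining the two solutions

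We use the coordinate $\theta=(x-h_0)/w$ and call $\{0\le\theta\le1\}$ the *layer*. Let $\mathcal D_k=s_k\,\partial/\partial s_k$, taken at fixed $\theta$.

Call a smooth function of $(\theta,s)\in[0,1]\times(0,\infty)^m$ *tame* if it and each of its iterated derivatives by $\partial_\theta,\mathcal D_1,\dots,\mathcal D_m$ are bounded uniformly in $N$. Call it *negligible* if each of these tends to zero uniformly. For example, $x/|s|$, $w/|s|$, $s_j/|s|$ and $\partial h_\theta/\partial r_k$ are tame. We use the following rule.

**(T)** Let $f(\theta,s)$ be homogeneous of degree $1$ in $s$ and vanish on the coordinate axes. If $f$ and each of its ordinary derivatives are uniformly bounded on $[0,1]\times\{s\ge0,|s|=1\}$, then $f/w$ is tame. If they tend uniformly to zero, then $f/w$ is negligible.

Indeed, every iterated derivative of $f$ or $w$ by $\partial_\theta$ and the $\mathcal D_k$ again vanishes on the axes. It is therefore bounded by its Lipschitz constant times $\operatorname{dist}(s)$. Now apply (6) and the quotient rule.

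In particular, $\theta_*=(q_*-h_0)/w$ is tame, and $c\le\theta_*\le1-c$ by (6). We choose a probability density $\kappa(\cdot,s)$ on $[0,1]$ with three properties.

- **(K1)** $\kappa=\theta^m(1-\theta)^m\kappa_0$, where $\kappa_0$ is tame and $\kappa_0\ge c$.
- **(K2)** $\int\Phi(h_\theta/|s|)\,\kappa\,d\theta=\Phi(q_*/|s|)$.
- **(K3)** $\kappa$ gives mass at least $1-\gamma/2$ to $\{\theta:|h_\theta-q_*|\le\gamma q_*\}$.

To do so, put $\ell=\int_{\theta_*}^\theta\varphi(h_y/|s|)\,dy$. This function is tame with slope in $[c,1]$, and (K2) means $\int\ell\kappa\,d\theta=0$. Take fixed densities $\kappa_-,\kappa_+$ of the form (K1), concentrated so close to $0$ and $1$ that $\pm\int\ell\kappa_\pm\,d\theta\ge c$. Take also a fixed smooth density $\kappa_*$ with sufficiently small support around $0$. Then
$$\kappa=(1-\tfrac\gamma2)\,\kappa_*(\theta-\theta_*)+\tfrac\gamma2\big(\pi\kappa_++(1-\pi)\kappa_-\big)$$
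satisfies (K2) for a unique $\pi=\pi(s)\in[0,1]$. This $\pi$ is tame, and (K1) and (K3) hold.

Now define
$$G(x,s)=\frac{\int_0^1\big(\Phi(x/|s|)-\Phi(h_y/|s|)\big)_+\,\kappa(y,s)\,dy}{|s|\,\varphi(x/|s|)},\qquad\Delta(x,s)=\frac{\Phi(x/|s|)-\Phi(q_*/|s|)}{|s|\,\varphi(x/|s|)} .$$
Then $G=0$ for $\theta\le0$ and, by (K2), $G=\Delta$ for $\theta\ge1$. In the layer, differentiation gives
$$\partial_\theta\mathcal A_\infty G=\kappa.\tag{8}$$

We have
$$\Phi(h_\theta/|s|)-\Phi(h_y/|s|)=\frac w{|s|}\int_y^\theta\varphi(h_z/|s|)\,dz .$$
Also, $G-\Delta$ is given by the formula for $G$ with the negative part in place of the positive part. Rescaling the integration intervals $[0,\theta]$ and $[\theta,1]$ and using (K1), we obtain in the layer
$$G=\frac w{|s|^2}\,\theta^{m+2}g_0,\qquad G-\Delta=\frac w{|s|^2}(1-\theta)^{m+2}g_1.\tag{9}$$
Here $g_0$ and $g_1$ are tame, $g_0\ge c$ for $\theta\le1/2$, and $g_1\ge c$ for $\theta\ge1/2$.

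Let $\mathcal E=\psi_1-\psi_0-\Delta$. By Lemma 4.5(2), both $\psi_1-\psi_0$ and $\Delta$ converge to $(\Phi(x/|s|)-\alpha)/(|s|\varphi(x/|s|))$. So $\mathcal E\to0$ with all ordinary derivatives in the layer, for $|s|=1$.

At $s=e_l$ we have $h_\theta=q_*=t_l$ and $\zeta(\pm t_l,e_l)=1$. Lemma 4.5(3) then gives $\mathcal E(t_l,e_l)=0$ exactly. By (T),
$$|s|^2\mathcal E/w\quad\text{is negligible.}\tag{10}$$

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Set
$$\psi=\psi_0+G+\chi(\theta)\,\mathcal E,\qquad H=\varepsilon+\mathcal A\psi .$$
Then $\psi=\psi_0+G$ for $\theta\le1/3$, and $\psi=\psi_1+(G-\Delta)$ for $\theta\ge2/3$. By (9), $\psi$ is of class $C^{m+1}$. By (7), $H=0$ for $x\le h_0$ and $H=1$ for $x\ge h_1$.

**Lemma 4.6.** *We have $\partial_\theta H-\kappa\to0$ uniformly in the layer. For large $N$, $\partial_\theta H>0$ whenever $0<\theta<1$, and $\psi$ satisfies the assumptions of Lemma 4.4.*

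*Proof.* **The operator in the layer.** In the coordinates $(\theta,s)$ we have $\partial_x=w^{-1}\partial_\theta$ and
$$B_k=1+\frac{\mathcal D_k}{\nu_k}+b_k\beta_k\partial_\theta,\qquad b_k=\frac{r_k}{\nu_kw},\qquad\beta_k=-\frac{\partial h_\theta}{\partial r_k}.$$
The weights $b_k$ and $w|s|^{-2}$ do not depend on $\theta$, and each $\mathcal D_j$ reproduces them up to a tame factor. Expanding the product therefore gives
$$B_K\big(w|s|^{-2}g\big)=w|s|^{-2}\sum_{I\subseteq K}b_I\,L_{K,I}\,g,\qquad L_{K,I}=\prod_{k\in I}(\beta_k\partial_\theta)+\frac1N L'_{K,I}.\tag{11}$$
Here $L'_{K,I}$ is an operator in $\partial_\theta$ and the $\mathcal D_j$ with tame coefficients, of order at most $|I|$ in $\partial_\theta$. With $[m]=\{1,\dots,m\}$,
$$\mathcal A\big(w|s|^{-2}g\big)=\sum_j\sum_{I\not\ni j}\frac{s_j^2b_I}{|s|^2}\,\partial_\theta L_{[m]\setminus j,I}\,g-\frac x{|s|}\sum_J\frac{wb_J}{|s|}\,L_{[m],J}\,g.\tag{12}$$

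For $0\le i\le m-1$ put
$$W_i=\sum_{|I|=i}\sum_{j\notin I}\frac{s_j^2b_I}{|s|^2},\qquad V_i=\sum_{|I|=i}\sum_{j\notin I}\frac{s_j^2b_I}{|s|^2}\,\beta_I .$$
We claim that
$$W_0=1,\qquad W_i\le CN^{-i},\qquad\frac{wb_J}{|s|}\le\frac CN\,W_{|J|-1}\quad(J\ne\emptyset).\tag{13}$$
Let $s_l$ be the largest coordinate. By (6), $s_k\le Cw$ and $b_k\le C/N$ for $k\ne l$. For every $k$ we have $wb_k\le C|s|/N$. If $l\in I$ and $j\notin I$, the factor $s_j^2\le Cw^2$ compensates for $b_l$. This proves the bound on $W_i$.

For the last bound, remove $l$ from $J$ if $l\in J$, and any index otherwise. The remaining set $I$ does not contain $l$, so $b_I\le mW_{|I|}$. This proves (13).

**Growth and convergence.** Homogeneity and Lemma 4.5 give the growth bounds of Lemma 4.4 for $\psi$ outside the layer and for $\psi_0$ inside it. For $G+\chi\mathcal E$ they follow from (9)–(11), (13) and $w\ge c\min s_j$.

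For tame $g$, (12) and (13) show that $\partial_\theta(\mathcal A-\mathcal A_\infty)(w|s|^{-2}g)=O(1/N)$. Thus $\partial_\theta\mathcal AG=\kappa+O(1/N)$ by (8), and $\partial_\theta\mathcal A(\chi\mathcal E)\to0$ by (10). Also $\partial_\theta\mathcal A\psi_0=w\,\partial_x\mathcal A\psi_0\to0$ by Lemma 4.5(2). Hence $\partial_\theta H-\kappa\to0$ uniformly. By (K1), this gives positivity on every fixed compact subinterval of $(0,1)$.

**Signs at the edges.** We show that
$$V_i\big|_{\theta=0}\ge cW_i,\qquad(-1)^iV_i\big|_{\theta=1}\ge cW_i.\tag{14}$$
The second inequality holds because $\beta_k=-t_k/c_k\le-c$ at $\theta=1$.

For the first, group the terms by $J=I\cup\{j\}$. Since $s_j^2b_{J\setminus j}=Nw\,b_J\,r_j$, it suffices to prove, at $\theta=0$, that
$$\sum_{j\in J}r_j\,\beta_{J\setminus j}\ge c\sum_{j\in J}r_j.\tag{15}$$
If $\max r_j\le R/2$, all $\beta_k$ equal $\delta$ and (15) is clear.

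Otherwise let $u=r_l/R>1/2$. Convexity gives $0\le\eta(u)\le(u-\frac12)\eta'(u)$. Differentiating $h_0$, we find
$$\beta_k=\beta:=\delta+A_l(u\eta'-\eta)\ge\delta\quad(k\ne l),\qquad\beta_l=\beta-A_l\eta'.$$
So (15) is clear unless $l\in J$ and $|J|\ge2$. In that case its left-hand side equals
$$\beta^{|J|-2}(r_l\beta+y\beta_l),\qquad y=\sum_{k\in J\setminus l}r_k\in[0,(1-u)R].$$
The bracket is affine in $y$. At $y=0$ it is at least $\delta R/2$. At $y=(1-u)R$ it equals
$$R\big(\delta+A_l((2u-1)\eta'-\eta)\big)\ge\delta R .$$
This proves (15), and hence (14).

**Positivity near the edges.** For $0<\theta<\theta_0$ we have $H=\mathcal AG$ by (7). Insert $g=\theta^{m+2}g_0$ into (12) and differentiate.

In the first sum, a term with $|I|=i$ has leading order $\theta^{m-i}$. Apart from $L'/N$, this order arises only when all $i+2$ derivatives fall on $\theta^{m+2}$. In the second sum, a term with $|J|=i+1$ is $O(\theta^{m-i}W_i/N)$ by (13), and the term with $J=\emptyset$ is $O(\theta^{m+1})$. Finally, $V_i-V_i|_{\theta=0}=O(\theta W_i)$. Therefore
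$$\partial_\theta H=\sum_{i=0}^{m-1}\theta^{m-i}\left[\frac{(m+2)!}{(m-i)!}\,g_0\,V_i\big|_{\theta=0}+O\Big(\big(\theta+\tfrac1N\big)W_i\Big)\right]$$
uniformly in $s$ and $N$. By (14), every bracket is positive once $\theta$ and $1/N$ are below a fixed constant.

Near $\theta=1$ we have $H=1+\mathcal A(G-\Delta)$. The same expansion holds with $1-\theta$, $g_1$ and $(-1)^iV_i|_{\theta=1}$ in place of $\theta$, $g_0$ and $V_i|_{\theta=0}$. The second inequality in (14) completes the proof. ∎

*Proof of Theorem 4.1.* By Lemma 4.6, $H(\cdot,s)$ is a continuous distribution function that increases strictly from $0$ to $1$ on $[h_0(s),h_1(s)]$.

The standardized residuals of the first sample have a fixed atomless law and are independent of $(\mathbf x,\mathbf s)$. Let $\mathbf U\in(0,1)$ be a uniformly distributed function of them, and put
$$\mathbf q=H(\cdot,\mathbf s)^{-1}(\mathbf U).$$
This is a function of the data with values in $(h_0,h_1)$. Corollary 4.3 gives an aggregation with $\mathrm{RC}_{sum}=\sum\hat\mu_j+q$. By Lemma 4.4, for all parameter values,
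$$P(\mathbf X_{sum}>\mathbf{RC}_{sum})=P(\mathbf x>\mathbf q)=EH(\mathbf x,\mathbf s)=\varepsilon+E\,\mathcal A\psi(\mathbf x,\mathbf s)=\varepsilon .$$
The inequality $q<h_1$ gives $\mathrm{RC}_{sum}\le\sum\mathrm{RC}_j$. The last assertion follows from (K3) and the uniform convergence $\partial_\theta H-\kappa\to0$. ∎

**Remark 4.7.** Some lower bound on $N$ is necessary in Theorem 4.1. The proof of Theorem 3.1 uses only that the difference of probabilities in Lemma 3.2 exceeds $\varepsilon$, and this difference is strictly larger than $d(\varrho)$. For any fixed unequal lengths there are therefore levels with $\varrho<\varrho^*(\alpha)$ for which no aggregation is appropriate.

To summarize, the construction has three steps:

1. Fit the Student model of each subrisk to its full history.
2. Compute $q=H(\cdot,s)^{-1}(U)$ from the estimated scales and the standardized residuals.
3. Mix the copula of Lemma 4.2 with the comonotone copula, using the weight in Corollary 4.3.

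No unknown parameter enters these steps. The copula is designed for one confidence level, and the proof gives no numerical value for $N_0$.

## 5 Conclusion

For independent normal subrisks with long histories, the possibility of absorbing parameter uncertainty in the copula is governed by the ratio of the sample sizes. At a level $1/2<\alpha<1$ it is impossible for $\varrho\ge\varrho^*(\alpha)$, and this part holds for all sample sizes. It is possible for $\varrho\le\varrho_0<\varrho^*(\alpha)$ once the histories are long enough. An aggregation that is exact at all levels exists precisely when all histories have the same length.

The obstruction concerns exact appropriateness and does not exclude good approximations. It does show that, at or beyond the critical ratio, an exact integrated model must either change a standalone model or give up the identity $\mathbf Y_{sum}=\sum\mathbf Y_j$, as the correction in [3] does. The precise threshold for given short histories remains open, as do the cases of correlated and of non-normal subrisks.
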